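\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\bR{\mathbb{R}}\def\bP{\mathbb{P}}\def\bE{\mathbb{E}}
\def\cH{\mathcal{H}}\def\cL{\mathcal{L}}\def\cW{\mathcal{W}}
\def\tg{\tilde\gamma}\def\eps{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{A note on the stochastic heat equation\\ sampled along an unknown path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\begin{tabular}{l p{350pt}}
\hline\\[-.5em]
\textsc{Abstract}: & One sensor travels along a continuous path and records the
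solution $u$ of a one dimensional stochastic heat equation for a finite time.
Its position is not recorded. We prove that the record determines the path, up
to translation, reflection and a scaling absorbed by the coefficients, if and
only if it determines the flux $\partial_xu$ along the path. Determining the
path means that every other continuous path gives a singular law. This happens
for rough paths and fails for regular ones, and the critical modulus of
continuity is $h^{3/4}(\log 1/h)^{-1/2}$. In particular, a fractional Brownian
path is determined exactly when $H\le 3/4$. As a consequence, one sensor on a
known rough path identifies simultaneously the drift, the volatility and an
arbitrary bounded time dependent transport velocity.\\[.5em]
\textsc{Keywords}: & stochastic heat equation, statistics for SPDEs, moving
sensor, identifiability, singularity of Gaussian measures, parabolic Sobolev
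spaces.\\
\textsc{MSC2020}: & 60H15, 60G30, 62M30\\[.5em]
\hline
\end{tabular}}

\section{Introduction}

Let $u$ solve the stochastic heat equation
\begin{equation}\label{eq:SHE}
du(t,x)=\theta u_{xx}(t,x)\,dt+\sigma\,dW(t,x),\qquad x\in G\subset\bR,\ t>0,
\end{equation}
with drift $\theta>0$, volatility $\sigma>0$ and space-time white noise. A sensor
moves along a path $\gamma$ and reports $u(t,\gamma(t))$, but not $\gamma(t)$.
We ask whether its motion can be recognized from what it reports.

The question comes from the work of Cialenco and Huang \cite{CH}, who studied how
little of $u$ has to be observed (see also \cite{PT}). They showed that the
quartic variation at one space point gives $\sigma^4/\theta$, that the quadratic
variation at one instant gives $\sigma^2/\theta$, and that neither limit depends
on the location or on the domain. To find both parameters they combine the two
sampling schemes. Hildebrandt and Trabs \cite[Proposition~2.3]{HT} proved that a
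resting sensor identifies only one combination of the coefficients. Several
resting sensors are treated in \cite{BT,Chong}, and in \cite{ATW} a transport
coefficient is estimated from a growing number of local measurements. In all
these works the observation points are known. The closest result with unknown
positions that we are aware of is by Anderes and Chatterjee \cite{AC}, who
recover a smooth deformation of the plane from a deformed isotropic Gaussian
field. There the deformation changes the leading term of the variance of small
increments. Here, as soon as $\gamma$ is H\"older of order greater than $1/2$,
the leading term is that of a resting sensor. In the scenery problem of
\cite{BK} the path is also hidden, but the object of interest is the field. To
our knowledge the question above has not been considered before.

Our results, valid on a bounded interval and on the whole line, are the following.
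\begin{itemize}
\item A sensor on a rough path measures the flux $\partial_xu$ as well as $u$. If
$\omega(t,h)$ is the local modulus of continuity of the path, it is enough that
$\int_0^1\omega(t,h)^2h^{-5/2}dh=\infty$ for almost every $t$. The flux is not
measured if the same integral converges for the uniform modulus on some interval.
\item For every continuous path, the record determines the path, up to the
obvious symmetries, if and only if it determines the flux. The competing paths are
only assumed to be continuous.
\item Almost every Brownian path is determined. For fractional Brownian paths
this holds if and only if $H\le3/4$.
\item On the whole line, a sensor with a known path identifies $\theta$, $\sigma$
and a time dependent transport velocity if and only if it measures the flux.
\end{itemize}

The idea is as follows. If two paths differ by $\delta$, then on a time interval
$I$ the correlation between the flux and an increment of $u$ changes by about
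$\osc_I\delta/|I|^{1/2}$. When the flux is measured, equivalence of the laws forces
the sum of the squares of these changes over a fine partition to be small, and only
a constant $\delta$ has this property. Most of the work goes into making this
valid for paths with no regularity, and into excluding paths that are reflected
on part of the time interval.

Section~\ref{sec:setup} describes the Gaussian structure of the problem.
Section~\ref{sec:flux} deals with the flux. Its mechanism is a Sobolev version of
the uniqueness of the Gubinelli derivative along a truly rough path \cite{FS}; for
another instance of a fractal curve carrying more information than a smooth one,
see \cite{DW}. The main theorem is proved in Section~\ref{sec:path} and applied to
parameter identification in Section~\ref{sec:joint}. Examples are given in
Section~\ref{sec:examples}, and one technical proof is left to
Appendix~\ref{app}.

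\section{Setup of the problem and preliminary results}\label{sec:setup}

We take $u(0,\cdot)=0$, and $G$ is either $\bR$ or a bounded interval with zero
boundary values. Fix $0<c<d$. A \emph{path} is a continuous map $\gamma$ from
$[c,d]$ to the interior $G^\circ$ of $G$. We write $z_t=(t,\gamma(t))$ and
$\Gamma=\{z_t:c\le t\le d\}$. To the schemes (A) and (B) of \cite{CH} we add
\begin{enumerate}
\item[(C)] \emph{One moving sensor.} The \emph{record} $X(t)=u(z_t)$,
$t\in[c,d]$, is observed. Its law on $C[c,d]$ is denoted by
$\bP^\gamma_{\theta,\sigma}$.
\end{enumerate}
We put $f_{st}=f(t)-f(s)$ and $\osc_Af=\sup_Af-\inf_Af$. The symbol $\lesssim$
means inequality up to a constant factor, and $\asymp$ means $\lesssim$ in both
directions.

The field $u(t,\sqrt\theta x)$ solves \eqref{eq:SHE} on $G/\sqrt\theta$ with
parameters $(1,\sigma\theta^{-1/4})$, and this replaces $\gamma$ by
$\gamma/\sqrt\theta$. Hence in the rest of this section, and in the proofs of
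Sections~\ref{sec:flux} and~\ref{sec:path}, \emph{we take $\theta=1$}. When two
records are compared, their domains may differ. Objects related to the second
record carry a tilde.

Let $\cW$ be the Hilbert space of those $F\in L^2(\bR^2)$ for which
$\partial_tF,\partial_x^2F\in L^2(\bR^2)$, and put
\[
w_F=|\partial_tF|+|\partial_x^2F|.
\]
Elements of $\cW$ are bounded and continuous, and $C_c^\infty$ is dense in $\cW$.
For almost every $t$ we have $F(t,\cdot)\in H^2(\bR)\subset C^1(\bR)$, so
$F\mapsto\partial_xF(z_\cdot)$ is a bounded map from $\cW$ to $L^2[c,d]$. The space
$\cW$ is invariant under $x\mapsto ax+\delta(t)$ for $a\ne0$ and Lipschitz $\delta$.

Fix a compact neighborhood $U\subset(0,\infty)\times G^\circ$ of $\Gamma$, and
$\chi\in C_c^\infty((0,\infty)\times G^\circ)$ equal to one on $U$. For $h\in L^2$,
the function $F_h(z)=\bE[u(z)\int h\,dW]$ solves
$(\partial_t-\partial_x^2)F_h=\sigma h$ with zero data, so that
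$\|\chi F_h\|_\cW\lesssim\|h\|_{L^2}$. Conversely, if $F\in\cW$, then $\chi F=F_h$ with
$\|h\|_{L^2}\lesssim\|F\|_\cW$. Therefore, letting $u(z)$ act as evaluation at $z$,
we identify the closed linear span of $\{u(z):z\in U\}$ with a closed subspace of
$\cW^*$, with equivalent norms. In particular, the Cameron--Martin space of $X$ is
\[
\cH=\{F(z_\cdot):F\in\cW\},
\]
and its norm is equivalent to the quotient norm. Its dual is the closed linear span
$\cL$ of the record. By the Hahn--Banach theorem, $\cL$ consists of the functionals
that annihilate every $F\in\cW$ vanishing on $\Gamma$.

For $\phi\in L^2[c,d]$, the \emph{flux} along the path is
\[
\Phi(\phi)=\lim_{\eps\to0}\int_c^d\phi(t)\,
\frac{u(t,\gamma(t)+\eps)-u(t,\gamma(t))}{\eps}\,dt .
\]
The limit exists in $L^2(\Omega)$ and is the functional
$F\mapsto\int\phi(t)\partial_xF(z_t)dt$, because the difference quotient of
$F(t,\cdot)$ is within $|\eps|^{1/2}\|\partial_x^2F(t,\cdot)\|_{L^2}$ of its
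derivative. For a resting sensor, the pair formed by $u$ and its flux was studied in
\cite{AB}.

\begin{definition}
The path $\gamma$ \emph{determines the flux} if, for each $\phi\in L^2[c,d]$, the
variable $\Phi(\phi)$ is almost surely equal to a measurable function of $X$.
\end{definition}

As all variables are jointly Gaussian, this means that $\Phi(\phi)\in\cL$ for all
$\phi$. Equivalently,
\begin{equation}\label{eq:crit}
F\in\cW,\ \ F|_\Gamma=0\quad\Longrightarrow\quad
\partial_xF(z_t)=0\ \text{ for almost every }t .
\end{equation}
This property does not depend on $G$, $\theta$ or $\sigma$. It is preserved when a
Lipschitz function is added to $\gamma$. A Lipschitz path never has it, as
$F=\chi\cdot(x-\gamma(t))$ shows.

Next we describe the covariance. Define $\Psi$ and $D$ by
\[
\Psi(0)=1,\quad\Psi'(0)=0,\quad\Psi''(y)=\tfrac12e^{-y^2/4},\qquad
D(\tau,x)=|\tau|^{1/2}\Psi\big(x/|\tau|^{1/2}\big),
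\]
with $D$ extended continuously to $\tau=0$. The function $\Psi$ is even, $|\Psi'|<1$,
$|\Psi'(y)|\asymp\min(1,|y|)$ and $\Psi(y)\asymp1+|y|$. For $\tau>0$, the function
$\partial_\tau D/\sqrt\pi$ is the heat kernel of $\bR$. The covariance of $u(t,x)$ and
$u(s,y)$ is $\frac{\sigma^2}2\int_{|t-s|}^{t+s}p^G_\tau(x,y)d\tau$, where $p^G$ is the heat
kernel of $G$. By the method of images, the two kernels differ inside $G$ by a smooth
function that vanishes to infinite order at $\tau=0$. Hence
\begin{equation}\label{eq:cov}
\bE[u(z)u(z')]=-\frac{\sigma^2}{2\sqrt\pi}D(z-z')+S(z,z'),
\end{equation}
with $S$ smooth on $((0,\infty)\times G^\circ)^2$. After a cutoff, $S$ belongs to the
Hilbert tensor product $\cW\otimes\cW$. Thus $D$ extends from point evaluations to a
bounded bilinear form on the closed span of $\{u(z):z\in U\}$. With
$y_{st}=\gamma_{st}/|t-s|^{1/2}$, dominated convergence gives
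\begin{equation}\label{eq:Dflux}
\begin{aligned}
D(\Phi(\phi),X(s))&=\int\phi(t)\Psi'(y_{st})\,dt,\\
D(\Phi(\phi),\Phi(\psi))&=-\iint\phi(s)\psi(t)\,|t-s|^{-1/2}\Psi''(y_{st})\,ds\,dt.
\end{aligned}
\end{equation}

By the Feldman--H\'ajek theorem \cite[Sections~2.7 and~6.4]{Bog}, two centered
Gaussian laws are equivalent or singular. They are equivalent if and only if they have
the same Cameron--Martin space $\cH$, with equivalent norms, and the difference of their
covariances lies in $\cH\otimes\cH$. Put $D^\gamma(s,t)=D(z_t-z_s)$. By \eqref{eq:cov},
\begin{equation}\label{eq:FH}
\bP^{\gamma}_{1,\sigma}\sim\bP^{\tg}_{1,\tilde\sigma}
\quad\Longleftrightarrow\quad
\cH=\tilde\cH\ \text{ and }\
\tilde\sigma^2D^{\tg}-\sigma^2D^\gamma\in\cH\otimes\cH .
\end{equation}

We will need two local estimates in $\cW$. By a \emph{box of size $r$} we mean a set
$J\times[x-r,x+r]$, where $J$ is an interval of length $r^2$.

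\begin{proposition}\label{prop:local}
Let $F\in\cW$.
\begin{enumerate}[(a)]
\item For every box $Q=J\times[x-r,x+r]$ there is an affine function $\ell$ of the space
variable such that, with an absolute constant,
\[
\sup_Q|F-\ell|+\frac1r\int_J\sup_{|y-x|\le r}|\partial_x(F-\ell)(t,y)|\,dt
\lesssim r^{1/2}\|w_F\|_{L^2(Q)} .
\]
\item For almost every $t$ and every $x$,
\[
\sum_{j\ge0}8^j\sup_{|s-t|\le4^{-j},\ |y-x|\le2^{-j}}
\big|F(s,y)-F(t,x)-\partial_xF(t,x)(y-x)\big|^2<\infty .
\]
\end{enumerate}
\end{proposition}
\noindent See Appendix~\ref{app} for the proof.

\section{Measuring the flux with one sensor}\label{sec:flux}

Let $\omega(t,h)=\sup\{|\gamma_{ts}|:s\in[c,d],\ |s-t|\le h\}$.

\begin{theorem}\label{th:flux}
Let $\gamma$ be a path.
\begin{enumerate}[(a)]
\item If $\int_0^1\omega(t,h)^2h^{-5/2}dh=\infty$ for almost every $t\in[c,d]$, then
$\gamma$ determines the flux.
\item If $\int_0^1\sup_{t\in J}\omega(t,h)^2h^{-5/2}dh<\infty$ for some nondegenerate
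interval $J\subset[c,d]$, then $\gamma$ does not determine the flux.
\end{enumerate}
\end{theorem}

\begin{proof}
By monotonicity in $h$, the integrals can be replaced with sums over $h=4^{-j}$ with
weights $8^j$.

(a) Let $F\in\cW$ vanish on $\Gamma$. Suppose that Proposition~\ref{prop:local}(b) holds at
$t$ and that $\partial_xF(z_t)\ne0$. By continuity, for each $j$ there is $s$ with
$|s-t|\le4^{-j}$ and $|\gamma_{ts}|=\min(\omega(t,4^{-j}),2^{-j})$. Since
$F(z_s)=F(z_t)=0$, we get $\sum_j8^j\min(\omega(t,4^{-j}),2^{-j})^2<\infty$. The minimum can
equal $2^{-j}$ only finitely often, so
\begin{equation}\label{eq:flat}
\sum_j8^j\omega(t,4^{-j})^2<\infty .
\end{equation}
By assumption such $t$ form a null set, and \eqref{eq:crit} holds.

(b) Put $\omega_j=\sup_{t\in J}\omega(t,4^{-j})$ and $a_j=8^{j/2}\omega_j$, so that
$(a_j)\in\ell^2$. Extend $\gamma$ by constants, and let $\gamma_j$ be its mollification at
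scale $4^{-j}$. On $J$ we have $|\gamma_j-\gamma|\le\omega_j\lesssim2^{-j}$ and
$|\gamma_j'|\lesssim4^j\omega_j\lesssim2^j$. Choose $\psi\in C_c^\infty(\bR)$ equal to one on an
interval so long that $\psi(2^j(x-\gamma_j(t)))=1$ near $z_t$, for all $j$ and $t\in J$. Choose
$\chi_0\in C_c^\infty(J^\circ\times\bR)$ not identically zero on $\Gamma$, and set
\[
F_j(t,x)=\chi_0(t,x)\,\big(\gamma_{j+1}(t)-\gamma_j(t)\big)\,\psi\big(2^j(x-\gamma_j(t))\big).
\]
Then $|F_j|+w_{F_j}\lesssim4^j\omega_j$, and $F_j$ is supported where
$|x-\gamma(t)|\lesssim2^{-j}$. Hence
\[
|\langle F_j,F_l\rangle_\cW|\lesssim4^{j+l}\omega_j\omega_l\,2^{-\max(j,l)}
=2^{-|j-l|/2}a_ja_l,
\]
and $\sum_{j\ge0}F_j$ converges in $\cW$. The function
$F=\chi_0\cdot(x-\gamma_0(t))-\sum_jF_j$ vanishes on $\Gamma$, while
$\partial_xF(z_t)=\chi_0(z_t)$ almost everywhere. Thus \eqref{eq:crit} fails.
\end{proof}

\section{Sampling along an unknown path}\label{sec:path}

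We now state the main result.

\begin{theorem}\label{th:main}
Let $\gamma$ be a path and $\theta,\sigma>0$.
\begin{enumerate}[(a)]
\item Suppose that $\gamma$ determines the flux. Let $\tg$ be any path and
$\tilde\theta,\tilde\sigma>0$. Then $\bP^\gamma_{\theta,\sigma}$ and
$\bP^{\tg}_{\tilde\theta,\tilde\sigma}$ are equivalent if
\begin{equation}\label{eq:trivial}
\frac{\tilde\sigma^4}{\tilde\theta}=\frac{\sigma^4}{\theta}
\qquad\text{and}\qquad
\frac{\tg}{\sqrt{\tilde\theta}}=\pm\frac{\gamma}{\sqrt\theta}+\mathrm{const}
\quad\text{on }[c,d],
\end{equation}
and they are mutually singular in all other cases.
\item Suppose that $\gamma$ does not determine the flux. Then there is a nonconstant
Lipschitz function $\delta$ on $[c,d]$ such that
$\bP^{\gamma+\eps\delta}_{\theta,\sigma}\sim\bP^\gamma_{\theta,\sigma}$ for all small $\eps>0$.
\end{enumerate}
\end{theorem}

In (b), at most one of the paths $\gamma+\eps\delta$ is a reflection of $\gamma$. So the record
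determines the path up to \eqref{eq:trivial} if and only if it determines the flux.

Part (a) rests on two propositions. In both we assume that $\theta=\tilde\theta=1$, that
$\gamma$ determines the flux, and that the two laws are equivalent. By \eqref{eq:FH} we may then
identify $\tilde\cL$ with $\cL=\cH^*$, and $\tilde X(t)$ with $X(t)$. We use the metric
\[
\rho(s,t)=\max\big(|t-s|^{1/2},|\gamma_{st}|\big)
\]
on $[c,d]$, and its balls $A(t,r)=\{s\in[c,d]:\rho(s,t)\le r\}$. Note that
$D^\gamma\asymp\rho$. Replacing $\tg$ and its domain by their reflections does not change the
second law.

\begin{proposition}\label{prop:sign}
We have $\tilde\sigma=\sigma$. Moreover, possibly after reflecting $\tg$:
\begin{enumerate}[(a)]
\item the difference $\delta=\tg-\gamma$ satisfies $\delta_{st}=o(\rho(s,t))$, uniformly as
$\rho(s,t)\to0$;
\item $\tilde\Phi(\phi)=\Phi(\phi)$ in $\cL$ for every bounded $\phi$.
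\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the size of increments.}
By \eqref{eq:FH}, the kernel $K=\sigma^{-2}\tilde\sigma^2D^{\tg}-D^\gamma$ defines a bilinear form
$K(\xi,\xi')=\langle T\xi,\xi'\rangle$ on $\cL$, with $T$ symmetric and Hilbert--Schmidt. Consider
the elements of $\cL$ of the form
\begin{equation}\label{eq:localfun}
r^{-1/2}\big(X(s)-X(s')\big),\quad s,s'\in A(t,r),\qquad\text{or}\qquad
r^{-3/2}\Phi(\phi),\quad|\phi|\le1_{A(t,r)} .
\end{equation}
They are bounded, by \eqref{eq:cov} and \eqref{eq:Dflux}. On a fixed $F\in C_c^\infty$ their values
are $O(r^{1/2})$, so they converge weakly to zero as $r\to0$. Since $T$ is compact,
\begin{equation}\label{eq:small}
K(\xi,\xi')=o(1)\qquad\text{for }\xi,\xi'\text{ as in \eqref{eq:localfun}}.
\end{equation}
Here and below, $o(\cdot)$ is uniform in $t$ and in the other choices made.

The form $K$ takes the value $-2K(s,t)$ on the pair $(X_{st},X_{st})$. Hence
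$K(s,t)=o(\rho(s,t))$, that is,
\[
\tilde\sigma^2\Psi(\tilde y_{st})=(1+o(1))\,\sigma^2\Psi(y_{st}).
\]
Suppose that $\tilde\sigma\ne\sigma$. Since $\Psi\ge\Psi(0)$, one of the two paths, say $f$, satisfies
$|f_{st}|\gtrsim|t-s|^{1/2}$ whenever $|t-s|$ is small. Then $f$ is monotone on a short interval.
Cutting that interval into $n$ equal parts shows that the increment of $f$ over it is
$\gtrsim\sqrt n$ for every $n$, which is impossible. So $\tilde\sigma=\sigma$ and
$K=D^{\tg}-D^\gamma$. It follows that $|\tilde y_{st}|-|y_{st}|=o(1+|y_{st}|)$, and so
\begin{equation}\label{eq:isom}
|\tg_{st}|=|\gamma_{st}|+o(\rho(s,t)),\qquad\Psi''(\tilde y_{st})=\Psi''(y_{st})+o(1).
\end{equation}

\emph{Step 2: a chain rule.}
By \eqref{eq:crit}, the rule $F(z_\cdot)\mapsto\partial_xF(z_\cdot)$ defines a bounded map
$f\mapsto f'$ from $\cH$ to $L^2[c,d]$. Since $\tg\in\tilde\cH=\cH$, there is $Z\in\cW$ with
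$Z(z_t)=\tg(t)$. Put $g(t)=\partial_xZ(z_t)$.

Let $\tilde F\in C_c^\infty$ and $f(t)=\tilde F(\tilde z_t)$. The Gagliardo--Nirenberg inequality
gives $\|\partial_xZ\|_{L^4}^2\lesssim\|Z\|_{L^\infty}\|\partial_x^2Z\|_{L^2}$, so
$\chi\cdot\tilde F(t,Z(t,x))$ belongs to $\cW$. Its restriction to $\Gamma$ is $f$, and therefore
\[
f'(t)=g(t)\,\partial_x\tilde F(\tilde z_t)\quad\text{a.e.}
\]
Both sides are continuous in $\tilde F\in\cW$ with values in $L^1$, so the identity holds for all
$\tilde F\in\cW$. Thus, for bounded $\phi$, the functional $\tilde\Phi(g\phi)$ lies in $\tilde\cL$
and equals $\Phi(\phi)$. By \eqref{eq:Dflux}, for bounded $\phi$ and $\psi$,
\begin{align}
K(\Phi(\phi),X(s))&=\int\phi(t)\big[g(t)\Psi'(\tilde y_{st})-\Psi'(y_{st})\big]dt,\label{eq:K1}\\
K(\Phi(\phi),\Phi(\psi))&=-\iint\frac{\phi(s)\psi(t)}{|t-s|^{1/2}}
\big[g(s)g(t)\Psi''(\tilde y_{st})-\Psi''(y_{st})\big]ds\,dt.\label{eq:K2}
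\end{align}

\emph{Step 3: a sign on each small ball.}
For $A=A(t,r)$ and $e=\pm1$, let
\[
N_e(t,r)=r^{-1}\osc_A(\tg-e\gamma)+r^{-2}\int_A\min(|g-e|,1)\,ds .
\]
We claim that $\min_eN_e(t,r)=o(1)$. Fix $\eta\in(0,1/2)$ and put
$B_e=\{s\in A:|g(s)-e|\le\eta\}$. We make three observations, valid for small $r$.

(i) Let $\gamma$ attain its minimum and maximum over $A$ at $a$ and $b$, and let $e_0=\pm1$ satisfy
$e_0\tg_{ab}\ge0$. Applying \eqref{eq:isom} to the pairs $(a,b)$, $(a,s)$ and $(s,b)$, we get
$e_0\tg_{as}=\gamma_{as}+o(r)$ for $s\in A$. Hence $\osc_A(\tg-e_0\gamma)=o(r)$.

(ii) For measurable $B,B'\subset A$, use \eqref{eq:K2} with $\phi=1_B/(1+|g|)$ and
$\psi=1_{B'}/(1+|g|)$. By \eqref{eq:small} and \eqref{eq:isom},
\[
\iint_{B\times B'}\frac{g(s)g(s')-1}{(1+|g(s)|)(1+|g(s')|)}\;
\frac{\Psi''(y_{ss'})}{|s-s'|^{1/2}}\,ds\,ds'=o(r^3).
\]
If $|B|,|B'|\ge\eta r^2$, the integral of the second factor alone is at least $c_\eta r^3$ with
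$c_\eta>0$, as one sees by keeping only the pairs with $|s-s'|\ge\eta r^2/4$. The first factor has
constant sign, and is bounded away from zero, when $B=B'$ is one of the subsets $\{g>1+\eta\}$,
$\{g<-1-\eta\}$, $\{|g|<1-\eta\}$ of $A$, and also when $(B,B')=(B_1,B_{-1})$. Therefore
\[
|A\setminus(B_1\cup B_{-1})|\le3\eta r^2,\qquad\min_e|B_e|<\eta r^2 .
\]

(iii) Suppose that $\osc_A\gamma\ge\eta r$. Since $y_{as}\ge0\ge y_{bs}$, the function
$\beta(s)=\Psi'(y_{as})-\Psi'(y_{bs})$ is bounded below on $A$ by some $c_\eta'>0$. Let $\tilde\beta$
be the same expression for $\tg$. As $\Psi'$ is odd and Lipschitz, (i) gives
\[
\int_A|\tilde\beta-e_0\beta|\,ds\le o(r)\int_A\big(|s-a|^{-1/2}+|s-b|^{-1/2}\big)ds=o(r^2).
\]
On $B=B_{-e_0}$ we have $ge_0\le0$ and $|g|\le2$. By \eqref{eq:small} and \eqref{eq:K1},
\[
o(r^2)=K\big(\Phi(1_B),X(a)-X(b)\big)=\int_B(ge_0-1)\beta\,ds+o(r^2)\le-c_\eta'|B|+o(r^2).
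\]
Hence $|B_{-e_0}|<\eta r^2$.

If $\osc_A\gamma\ge\eta r$, take $e=e_0$. Otherwise take $e$ with $|B_{-e}|<\eta r^2$. In both cases
$N_e\le8\eta+o(1)$, which proves the claim.

\emph{Step 4: the sign is global.}
By continuity of $\gamma$, either $\osc_A\gamma\ge r$ or $A=[t-r^2,t+r^2]\cap[c,d]$. In both cases
$N_1+N_{-1}\ge1$ for small $r$. If $A(t',r')\subset A(t,r)$ and $r/2\le r'\le r$, then
$N_e(t',r')\le4N_e(t,r)$. So, at scales where $\min_eN_e<1/5$, these two balls have the same
minimizing sign. Any two small balls are joined by a finite chain of such nested pairs, because
$A(t',r/2)\subset A(t,r)$ when $\rho(t,t')\le r/2$ and $\gamma$ is uniformly continuous. Thus all small
balls have the same sign. Reflecting $\tg$ if necessary, which also changes $g$ to $-g$, we obtain
$N_1=o(1)$. This proves (a).

For (b) it remains to show that $g=1$ almost everywhere. Let $t\in(c,d)$ be a Lebesgue point of $g$ at
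which Proposition~\ref{prop:local}(b) holds for $Z$, so that $\osc_{A(t,r)}(\tg-g(t)\gamma)=o(r)$. If
$\osc_{A(t,r)}\gamma\ge r$ for arbitrarily small $r$, the first term of $N_1$ forces $g(t)=1$.
Otherwise $A(t,r)=[t-r^2,t+r^2]$ for all small $r$, and the second term forces $g(t)=1$.
\end{proof}

From now on $g=1$ in \eqref{eq:K1} and \eqref{eq:K2}. For a closed interval $I\subset[c,d]$, let
\[
\lambda_I=\sup\big\{|\delta_{st}|/\rho(s,t):\ s,t\in I,\ 0<\rho(s,t)\le|I|^{1/2}\big\}.
\]
By Proposition~\ref{prop:sign}(a), $\lambda_I\to0$ uniformly as $|I|\to0$. The next result is much stronger.

\begin{proposition}\label{prop:sum}
As $h\to0$, we have $\sum_I\lambda_I^2\to0$, uniformly over all finite families of nonoverlapping
intervals $I\subset[c,d]$ of length at most $h$.
\end{proposition}

\begin{proof}
Let $\kappa_I$ be the supremum of $\|TR\|$ over those $R\in\cL$ for which there is a box
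$Q\subset I\times\bR$ with
\[
|R(F)|\le\|w_F\|_{L^2(Q)}\qquad\text{for all }F\in\cW .
\]
Choose such $R_I$ and $Q_I$ for each $I$ in the family, and an orthonormal basis $(\xi_n)$ of $\cL$.
There are $F_n\in\cW$ such that $\langle TR,\xi_n\rangle=R(F_n)$ for all $R\in\cL$, and
$\sum_n\|F_n\|_\cW^2\lesssim\|T\|_{\rm HS}^2$. Since the boxes do not overlap,
\[
\sum_I\|TR_I\|^2=\sum_n\sum_IR_I(F_n)^2\le\int_{\bigcup_IQ_I}\sum_nw_{F_n}^2 .
\]
The integrand is a fixed integrable function, and $|\bigcup_IQ_I|\le2(d-c)\sqrt h$. Hence
$\sum_I\kappa_I^2\to0$ uniformly, and it is enough to prove that
\begin{equation}\label{eq:coercive}
\lambda_I\lesssim\kappa_I\qquad\text{for all sufficiently short }I .
\end{equation}

Write $\lambda=\lambda_I$, and assume that $0<\lambda\le1/2$. Choose $a<b$ in $I$ with
$r:=\rho(a,b)\le|I|^{1/2}$ and $|\delta_{ab}|\ge\lambda r/2$, and an interval $J$ of length $r^2$ with
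$[a,b]\subset J\subset I$. Let $\eta\in(0,1/3)$ be an absolute constant, to be fixed in Case~1.

\emph{Case 1: $\osc_{[a,b]}\gamma\le3\eta r$.}
Then $J=[a,b]$, and $|\delta_{st}|\le\lambda\rho(s,t)\le\lambda r$ for all $s,t\in J$. Let $\delta$ attain
its minimum and maximum over $J$ at $a'$ and $b'$. By \eqref{eq:K1},
\[
K\big(\Phi(1_J),X(a')-X(b')\big)=\int_J\Big(\big[\Psi'(\tilde y_{a't})-\Psi'(y_{a't})\big]
+\big[\Psi'(y_{b't})-\Psi'(\tilde y_{b't})\big]\Big)dt .
\]
Both brackets are nonnegative, since $\Psi'$ is increasing. At least half of $J$ lies at distance
$r^2/8$ or more from both $a'$ and $b'$. There all four arguments are bounded by $2\sqrt8$, so the
integrand is $\gtrsim(\delta_{a't}+\delta_{tb'})/r\ge\lambda/2$. The integral is therefore at least
$c_1\lambda r^2$, with an absolute constant $c_1>0$.

On $J\times J$ we have $|\tilde y_{st}-y_{st}|\le\lambda\max(1,|y_{st}|)$, and $(1+|y|)\Psi'''(y)$ is
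bounded. By \eqref{eq:K2}, $|K(\Phi(1_J),\Phi(1_J))|\le C_1\lambda r^3$ with an absolute constant $C_1$.
Fix $\eta$ so that $3\eta C_1\le c_1/2$, and put
\[
R=X(a')-X(b')-\big(\gamma(a')-\gamma(b')\big)\,r^{-2}\,\Phi(1_J).
\]
Then $K(\Phi(1_J),R)\ge c_1\lambda r^2/2$. On the other hand, $R$ involves only points of the box
$J\times[\gamma(a)-r,\gamma(a)+r]$, and it annihilates affine functions of $x$.
Proposition~\ref{prop:local}(a) gives $\|TR\|\lesssim r^{1/2}\kappa_I$. Since
$\|\Phi(1_J)\|\lesssim r^{3/2}$, we get \eqref{eq:coercive}.

\emph{Case 2: $\osc_{[a,b]}\gamma>3\eta r$.}
Call a pair $s<t$ in $[a,b]$ \emph{slanted} if $\eta r/2\le|\gamma_{st}|\le r$. If $(a,b)$ is not slanted,
choose $t\in(a,b)$ with $|\gamma_{at}|=\eta r$; then both $(a,t)$ and $(t,b)$ are slanted. So it suffices
to show that $|\delta_{st}|\lesssim r\kappa_I$ for every slanted pair.

Let $n$ be an integer, to be fixed below, and take $I$ so short that $\lambda\le\eta/(4n)$. Using first
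passage times, choose $s=t_0<t_1<\dots<t_n=t$ so that all the increments of $\gamma$ equal
$\gamma_{st}/n$. Write $\tau_i$, $\delta_i$, $\xi_i$ for the increments of time, of $\delta$ and of $X$ over
$[t_{i-1},t_i]$, and let $\xi=X_{st}$. The functional $R_i=\xi_i-\xi/n$ involves only points of the box
$J\times[\gamma(s)-r,\gamma(s)+r]$, and it annihilates affine functions of $x$. As before,
$\|TR_i\|\lesssim r^{1/2}\kappa_I$. Since $\|\xi_i\|+\|\xi\|\lesssim r^{1/2}$,
\[
\big|K(\xi_i,\xi_i)-n^{-2}K(\xi,\xi)\big|=\big|K(R_i,\xi_i+\xi/n)\big|\lesssim r\kappa_I .
\]
Also $|K(s,t)|\le|\delta_{st}|$, because $|\Psi'|<1$. Therefore
\[
|K(t_{i-1},t_i)|\lesssim n^{-2}|\delta_{st}|+r\kappa_I .
\]
In the other direction, $|\delta_i|\le\lambda r\le|\gamma_{st}|/(2n)$, and so
\[
|K(t_{i-1},t_i)|
=\Big|\delta_i\int_0^1\Psi'\Big(\frac{\gamma_{st}/n+\mu\delta_i}{\sqrt{\tau_i}}\Big)d\mu\Big|
\gtrsim|\delta_i|\min\Big(1,\frac{\eta r}{n\sqrt{\tau_i}}\Big).
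\]
Finally, $\sum_i\sqrt{\tau_i}\le r\sqrt n$. Summing over $i$, we obtain
\[
|\delta_{st}|\le\sum_i|\delta_i|\le C_2\,\eta^{-1}n^{3/2}\big(n^{-2}|\delta_{st}|+r\kappa_I\big),
\]
where $C_2$ does not depend on $n$ or $I$. Fix $n$ so that $C_2\eta^{-1}n^{-1/2}\le1/2$. Then
$|\delta_{st}|\lesssim r\kappa_I$, and \eqref{eq:coercive} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We take $\theta=\tilde\theta=1$.

(a) If \eqref{eq:trivial} holds, then $\cH=\tilde\cH$ and $\tilde\sigma^2D^{\tg}=\sigma^2D^\gamma$, so the
laws are equivalent by \eqref{eq:FH}. Conversely, suppose that the laws are not singular. Then they are
equivalent, and the two propositions apply. We have to show that $\delta$ is constant.

Fix $s<t$. We use a partition built from first passage times, as in Freedman's construction of
partitions with small quadratic variation \cite{Fr}. Take a partition of $[s,t]$ with mesh at most $h$,
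and let $V$ be the sum of the absolute increments of $\gamma$ along it. Given $\eps>0$, subdivide each
piece so that the increments of $\gamma$ over its parts are equal to one another and at most $\eps$ in
absolute value. This does not change $V$. Let $I=[a,b]$ be an interval of the new partition. If
$|\gamma_{ab}|\le|I|^{1/2}$, then $|\delta_{ab}|\le\lambda_I|I|^{1/2}$. Otherwise
$\rho(a,b)=|\gamma_{ab}|\le\eps$, and $|\delta_{ab}|\le m(\eps)|\gamma_{ab}|$, where $m(\eps)\to0$ as
$\eps\to0$ by Proposition~\ref{prop:sign}(a). By the Cauchy--Schwarz inequality,
\[
|\delta_{st}|\le(t-s)^{1/2}\Big(\sum_I\lambda_I^2\Big)^{1/2}+m(\eps)V .
\]
Let $\eps\to0$ and then $h\to0$. Proposition~\ref{prop:sum} gives $\delta_{st}=0$.

(b) Since \eqref{eq:crit} fails, some $F\in\cW$ vanishes on $\Gamma$ and has $\partial_xF(z_t)\ne0$ on a set
of positive measure. By Proposition~\ref{prop:local}(b) and \eqref{eq:flat}, there are $r_0\in(0,1)$ and a
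set $B\subset[c,d]$ of positive measure such that, for $t\in B$ and $r\le r_0$,
\begin{equation}\label{eq:B}
\begin{gathered}
|\partial_xF(z_t)|\ge r_0,\qquad\omega(t,r^2)\le r,\\
\big|F(s,y)-\partial_xF(z_t)(y-\gamma(t))\big|\le r^{3/2}
\quad\text{if }|s-t|\le r^2,\ |y-\gamma(t)|\le2r .
\end{gathered}
\end{equation}
We take $\delta(t)=|B\cap(-\infty,t]|$. To lighten the notation we absorb $\eps\le1$ into $\delta$, and put
$\tg=\gamma+\delta$, which is a path for small $\eps$. As $\delta$ is Lipschitz, $\tilde\cH=\cH$. By
\eqref{eq:FH}, it suffices to show that $K=D^{\tg}-D^\gamma$ is the restriction to $\Gamma\times\Gamma$ of an
element of $\cW\otimes\cW$.

By Taylor's formula, $K(s,t)=\gamma_{st}\,m_1(z_s,z_t)+m_2(z_s,z_t)$ for $s\ne t$, where, for $z=(s,x)$
and $z'=(t,y)$,
\[
m_1=\delta_{st}\int_0^1\partial_x^2D\big(t-s,\mu(y-x)\big)d\mu,\qquad
m_2=\delta_{st}^2\int_0^1(1-\mu)\,\partial_x^2D\big(t-s,y-x+\mu\delta_{st}\big)d\mu .
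\]
Take a Whitney partition of unity $(\chi_\nu)$ on $[c,d]^2$ minus the diagonal. Each $\chi_\nu$ has a dyadic
size $r$ and is supported in $\{(s,t)\in J_\nu^2:|t-s|\gtrsim r^2\}$, where $J_\nu$ is an interval of length
$r^2$. Its derivatives of order $k$ are $O(r^{-2k})$. For each $r$ there are $O(r^{-2})$ intervals $J_\nu$,
with bounded overlap.

Each of the finitely many pieces $\chi_\nu K$ with $r>r_0$ extends to
$\chi_\nu\cdot[D(t-s,y-x+\delta_{st})-D(t-s,y-x)]$, which belongs to $\cW\otimes\cW$ after a cutoff in $x$
and $y$. Now let $r\le r_0$. If $J_\nu\cap B=\emptyset$, then $\chi_\nu K=0$. Otherwise pick
$t_\nu\in J_\nu\cap B$, and put
\[
Q_\nu=J_\nu\times[\gamma(t_\nu)-2r,\gamma(t_\nu)+2r],\qquad
H_\nu(t,x)=x-\gamma(t_\nu)-\frac{F(t,x)}{\partial_xF(z_{t_\nu})} .
\]
Since $F$ vanishes on $\Gamma$, we have $\gamma_{st}=H_\nu(z_t)-H_\nu(z_s)$. By \eqref{eq:B},
$|H_\nu|\lesssim r^{3/2}$ and $w_{H_\nu}\lesssim w_F$ on $Q_\nu$. Let $\psi_\nu$ be a cutoff at scale $r$, equal
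to one within distance $r$ of $\gamma(t_\nu)$ and to zero beyond distance $2r$. As $\omega(t_\nu,r^2)\le r$,
the function
\[
K_\nu(z,z')=\chi_\nu(s,t)\,\psi_\nu(x)\psi_\nu(y)\big[(H_\nu(z')-H_\nu(z))\,m_1+m_2\big]
\]
extends $\chi_\nu K$.

On its support, $|m_1|\lesssim r$ and $|m_2|\lesssim r^3$. Each space derivative of $m_1$ or $m_2$ costs a
factor $r^{-1}$, and each time derivative a factor $r^{-2}$. At most one derivative in each of $s$ and $t$
is needed, so it is enough that $\delta$ is Lipschitz. By the Leibniz rule, and interpolation for
$\partial_xH_\nu$,
\[
\|K_\nu\|_{\cW\otimes\cW}\lesssim
r^{1/2}\Big(\|w_F\|_{L^2(Q_\nu)}+r^{-1/2}\sup_{Q_\nu}|H_\nu|\Big)+r^2
\lesssim r^{1/2}\|w_F\|_{L^2(Q_\nu)}+r^{3/2}.
\]
By bounded overlap, the sum of all the $K_\nu$ of size $r$ has squared norm
$\lesssim r\|w_F\|_{L^2}^2+r^{-2}r^3\lesssim r$. Summing over dyadic $r$, we see that $\sum_\nu K_\nu$ converges
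in $\cW\otimes\cW$, and hence pointwise. This gives the required extension of $K$; on the diagonal both
sides vanish.
\end{proof}

\section{Joint identification of drift, volatility and transport}\label{sec:joint}

Now let $G=\bR$, let the path be known, and add to \eqref{eq:SHE} a transport term with a bounded
measurable velocity $v$:
\[
du=\big(\theta u_{xx}+v(t)u_x\big)dt+\sigma\,dW .
\]
Two velocities are identified if they agree almost everywhere on $[c,d]$.

\begin{corollary}
If $\gamma$ determines the flux, then distinct triples $(\theta,\sigma,v)$ give mutually singular laws of
the record. If it does not, then for every $(\theta,\sigma,v)$ there is $\tilde v\ne v$ such that
$(\theta,\sigma,\tilde v)$ gives an equivalent law.
\end{corollary}

\begin{proof}
Let $V(t)=\int_0^tv$. The field $u(t,x-V(t))$ solves \eqref{eq:SHE} with a shifted white noise, so the
record has law $\bP^{\gamma+V}_{\theta,\sigma}$. The path $\gamma+V$ determines the flux if and only if
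$\gamma$ does. The second claim now follows from Theorem~\ref{th:main}(b), with $\tilde v=v+\eps\delta'$.

For the first claim, suppose that two triples give laws that are not singular. By
Theorem~\ref{th:main}(a), the function
$\tilde\theta^{-1/2}(\gamma+\tilde V)\mp\theta^{-1/2}(\gamma+V)$ is constant. Since $\gamma$ is not
Lipschitz, its coefficient in this expression must vanish. So the upper sign holds and
$\tilde\theta=\theta$. Then $\tilde V-V$ is constant on $[c,d]$, and $\tilde\sigma=\sigma$ by
\eqref{eq:trivial}.
\end{proof}

\begin{remark}
These are identifiability results. Mutual singularity means that one record decides without error among
any countable family of candidates that are pairwise singular. We do not construct a single estimator for
an uncountable family, and we claim no rates. Whether a Brownian path is almost surely a measurable
function of its record remains open.
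\end{remark}

\section{Examples}\label{sec:examples}

Theorem~\ref{th:main} is exact for every continuous path. The explicit conditions of
Theorem~\ref{th:flux} do not cover every path, but they decide the following two families completely.

\begin{example}[The critical modulus]
Let $\Lambda(t)$ be the distance from $t$ to the nearest integer. For $q\ge0$, $x_0\in G^\circ$ and a small
amplitude $\eps>0$, let
\[
\gamma(t)=x_0+\eps\sum_{j\ge1}2^{-3j/4}j^{-q}\Lambda(2^jt).
\]
Splitting the sum at $2^{-j}\approx h$ gives $\omega(t,h)\lesssim h^{3/4}(\log1/h)^{-q}$ for small $h$. On a
dyadic interval of length $2^{-n}$, the terms with $j<n$ are affine, and those with $j>n$ vanish at the
endpoints and at the midpoint. So the value of $\gamma$ at the midpoint exceeds the mean of its values at the
endpoints by $\frac\eps22^{-3n/4}n^{-q}$. Hence $\omega(t,h)\asymp h^{3/4}(\log1/h)^{-q}$ at every interior
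$t$. By Theorems~\ref{th:flux} and~\ref{th:main}, the record determines this path if and only if $q\le1/2$.
Thus an arbitrarily small $3/4$-H\"older vibration of the sensor in scheme (A) of \cite{CH} is enough.
\end{example}

\begin{example}[Brownian and fractional Brownian paths]
Let $G=\bR$, and let $\gamma$ be a fixed realization of a fractional Brownian motion with Hurst index $H$,
independent of the noise. If $H>3/4$, then almost surely $\gamma$ is H\"older of some order greater than
$3/4$, and Theorem~\ref{th:flux}(b) applies. If $H\le3/4$, fix $t\in(c,d)$. For large $j$ we have
$8^j\omega(t,4^{-j})^2\ge\zeta_j^2$, where $\zeta_j=4^{jH}(\gamma(t+4^{-j})-\gamma(t))$ is standard normal. By
Fatou's lemma, $\bP(\zeta_j\to0)\le\bP(|\zeta_1|\le\eps)$ for every $\eps>0$, so $\sum_j\zeta_j^2=\infty$ almost
surely. By Fubini's theorem, Theorem~\ref{th:flux}(a) applies to almost every realization. The record
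therefore determines almost every fractional Brownian path if $H\le3/4$, and almost none if $H>3/4$.
\end{example}

\appendix
\section{Appendix}\label{app}

\subsection*{Proof of Proposition~\ref{prop:local}}
On a rectangle, let $W^{1,2}_p$ be the space of functions with one time derivative and two space derivatives
in $L^p$. For $p>3/2$ it embeds into a space of H\"older continuous functions
\cite[Chapter~II, Lemma~3.3]{LSU}. The functions with $w_F=0$ are the affine functions of $x$. Hence the
usual compactness argument gives, on a fixed rectangle,
\begin{equation}\label{eq:poincare}
\inf_\ell\Big(\sup|F-\ell|+\|F-\ell\|_{W^{1,2}_p}\Big)\lesssim\|w_F\|_{L^p}.
\end{equation}
For $r=1$, part (a) follows from \eqref{eq:poincare} with $p=2$ and the embedding $H^2\subset C^1$ in the
space variable. The general case follows by parabolic scaling.

Part (b) is a parabolic estimate in the spirit of Dorronsoro \cite{Do}. Take $p=5/3$, and let
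$P(t,x;r)=[t-r^2,t+r^2]\times[x-r,x+r]$. Define
\[
M(t,x)=\sup_{r>0}\Big(|P(t,x;r)|^{-1}\int_{P(t,x;r)}w_F^p\Big)^{1/p}.
\]
Since $p<2$, the Hardy--Littlewood maximal theorem for parabolic rectangles \cite[Chapter~I]{St} gives
$M\in L^2(\bR^2)$. Fix $t$ with $M(t,\cdot)\in L^2(\bR)$, and any $x$. Let $\ell_j$ be a best uniform
approximation of $F$ on $P(t,x;2^{-j})$ by affine functions of the space variable. Let $E_j$ be its error and
$s_j$ its slope.

For $x+2^{-j-1}\le y\le x+2^{-j}$ we have $P(t,x;2^{-j})\subset P(t,y;2^{1-j})$. By \eqref{eq:poincare} and
scaling, $E_j\lesssim4^{-j}M(t,y)$ for all such $y$. These ranges of $y$ do not overlap, so
\[
\sum_j8^jE_j^2\lesssim\sum_j\int_{x+2^{-j-1}}^{x+2^{-j}}M(t,y)^2dy<\infty .
\]
Comparing $\ell_j$ and $\ell_{j+1}$ on the smaller rectangle gives $|s_{j+1}-s_j|\lesssim2^jE_j$. Thus $s_j$
converges to some $s_\infty$, and
\[
8^{j/2}\,2^{-j}|s_j-s_\infty|\lesssim\sum_{k\ge j}2^{-(k-j)/2}\,8^{k/2}E_k .
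\]
The right side is square summable in $j$, by Young's inequality. On $P(t,x;2^{-j})$ we have
\[
|F(s,y)-F(t,x)-s_\infty(y-x)|\le2E_j+2^{-j}|s_j-s_\infty|.
\]
Taking $s=t$ shows that $s_\infty=\partial_xF(t,x)$, and (b) follows. \qed

{\small
\begin{thebibliography}{ATW24}
\bibitem[AB13]{AB} S.~Assing and J.~Bichard. On the spatial dynamics of the solution to the stochastic
heat equation. \emph{Electron. J. Probab.} 18, 2013. arXiv:1305.3325.
\bibitem[AC09]{AC} E.~Anderes and S.~Chatterjee. Consistent estimates of deformed isotropic Gaussian random
fields on the plane. \emph{Ann. Statist.} 37:2324--2350, 2009.
\bibitem[ATW24]{ATW} R.~Altmeyer, A.~Tiepner and M.~Wahl. Optimal parameter estimation for linear SPDEs from
multiple measurements. \emph{Ann. Statist.} 52, 2024.
\bibitem[BK96]{BK} I.~Benjamini and H.~Kesten. Distinguishing sceneries by observing the scenery along a
random walk path. \emph{J. Anal. Math.} 69:97--135, 1996.
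\bibitem[Bog98]{Bog} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.
\bibitem[BT20]{BT} M.~Bibinger and M.~Trabs. Volatility estimation for stochastic PDEs using high-frequency
observations. \emph{Stochastic Process. Appl.} 130:3005--3052, 2020.
\bibitem[CH20]{CH} I.~Cialenco and Y.~Huang. A note on parameter estimation for discretely sampled SPDEs.
\emph{Stoch. Dyn.} 20:2050016, 2020. arXiv:1710.01649.
\bibitem[Cho20]{Chong} C.~Chong. High-frequency analysis of parabolic stochastic PDEs. \emph{Ann. Statist.}
48:1143--1167, 2020.
\bibitem[Dor85]{Do} J.~R. Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.}
95:21--31, 1985.
\bibitem[DW92]{DW} R.~C. Dalang and J.~B. Walsh. The sharp Markov property of the Brownian sheet and related
processes. \emph{Acta Math.} 168:153--218, 1992.
\bibitem[Fre71]{Fr} D.~Freedman. \emph{Brownian Motion and Diffusion}. Holden-Day, 1971.
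\bibitem[FS13]{FS} P.~Friz and A.~Shekhar. Doob--Meyer for rough paths. \emph{Bull. Inst. Math. Acad. Sin.
(N.S.)} 8:73--84, 2013.
\bibitem[HT21]{HT} F.~Hildebrandt and M.~Trabs. Parameter estimation for SPDEs based on discrete observations
in time and space. \emph{Electron. J. Stat.} 15:2716--2776, 2021. arXiv:1910.01004.
\bibitem[LSU68]{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov and N.~N. Ural'tseva. \emph{Linear and Quasi-linear
Equations of Parabolic Type}. American Mathematical Society, 1968.
\bibitem[PT07]{PT} J.~Posp\'\i\v{s}il and R.~Tribe. Parameter estimates and exact variations for stochastic heat
equations driven by space-time white noise. \emph{Stoch. Anal. Appl.} 25:593--611, 2007.
\bibitem[Ste93]{St} E.~M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\end{thebibliography}}

\end{document}
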